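\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\tE}{\widetilde{\mathbb E}}
\newcommand{\tP}{\widetilde{\mathbb P}}
\newcommand{\XX}{\mathcal X}
\newcommand{\TT}{\mathcal T}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Price of Linearization in Optimal Investment\\ with Switching Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An investor whose risk aversion may rise at an independent exponential time faces a Hamilton--Jacobi--Bellman equation that convex duality does not linearize. We ask what it costs to restore linearity by solving, before the event, a succession of $N$ classical Merton problems, with freely chosen utility functions and deterministic dates. The cost is the factor by which initial wealth must be multiplied to match the optimal value. We work in the Black--Scholes model of Huang, Ignat, Pirvu, and Vafadar, where the utility exponent falls from $p_1$ to $p_2$, with $0<p_2<p_1<1$. When the dates may depend on the parameters, we show that the factor is at most $1+1/N$. For any fixed set of dates, and in particular for $N=1$, its supremum over the parameters is exactly $2$. With the best $N$ dates, the supremum is still at least $1+c/N$, where $c>0$ depends only on $p_2$. The worst-case loss therefore has exact order $1/N$. Both lower bounds use examples with $p_1$ close to $1$. They apply to every strategy whose terminal wealth, in the absence of the event, is a function of the stock prices at the chosen dates.
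\end{abstract}

\section{Introduction}\label{sec:intro}
People tend to become more cautious after a serious illness, the birth of a child, or a death in the family (Decker and Schmitz \cite{DS16}; Kettlewell \cite{Kettlewell19}). Huang, Ignat, Pirvu, and Vafadar \cite{HIPV26} recently built this observation into Merton's problem. Their investor trades in a Black--Scholes market up to a horizon $T$. She evaluates terminal wealth by $x^{p_1}/p_1$, unless an independent event with intensity $\lambda$ has occurred, in which case she uses $x^{p_2}/p_2$; here $0<p_2<p_1<1$. After the event, Merton's ratio is optimal. Before the event, they express the optimal strategy through a dual parabolic equation which, unlike that of Merton's problem, is {\it nonlinear}.

This paper asks how far that solution can be simplified. With one fixed utility function, isoelastic or not, the dual equation is linear and is solved by a Gaussian integral. One may thus hope to absorb the possible switch into a well-chosen surrogate utility function. More generally, one may cut $[0,T]$ at a set $\TT$ of $N$ deterministic dates, the last being $T$, and solve one Merton problem on each piece. Under such a strategy, the terminal wealth in the absence of the event is a function of the stock prices at the dates in $\TT$. Let $\Pi_\TT$ be the factor by which initial wealth must be multiplied for the best payoff of this form to match the true optimal value. Let $\Pi_N$ be its infimum over the $N$ dates. For any fixed market and any fixed $p_2\in(0,1)$, we prove that
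\[
\Pi_N\le 1+\frac1N,\qquad \sup_{p_1,\lambda,x}\Pi_\TT=2\ \ \hbox{for every fixed $\TT$},\qquad \sup_{p_1,\lambda,T,x}\Pi_N\ge 1+\frac{c}{N},
\]
where $x$ is initial wealth and $c>0$ depends only on $p_2$; see Theorem~\ref{thm:main}, our main result. In the worst case, then, the best single surrogate utility wastes half of the investor's wealth. To guarantee a relative loss of at most $\delta$ for all parameters, a number of Merton problems of order $1/\delta$ is necessary and sufficient.

The factor $2$ has a simple explanation. Suppose that $p_1$ is close to $1$ and that the event, if it occurs, tends to occur early. In a suitable range of parameters, the investor loses almost nothing by holding the cautious Merton portfolio for a short while and then, if nothing has happened, the aggressive one. The same dollar serves both of her possible selves. A payoff that ignores the early stock prices cannot wait in this way. The money it sets aside for the aggressive self is exposed from the start, and with high probability it is almost gone when the event arrives (see Proposition~\ref{prop:two}).

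One well-placed date defeats that example, so the bound $1+c/N$ needs a different argument. We construct a self-similar solution of the dual problem by phase-plane analysis (Theorem~\ref{thm:u}). It yields a strategy that is nearly optimal on long horizons, together with a dual payoff. Up to a small error, the loss of any competitor is at least $1-p_1$ times a squared Hellinger-type distance to this payoff (Lemma~\ref{lem:dual}). We then exhibit about $1/(1-p_1)$ short time intervals such that the payoff is sensitive to the Brownian bridge inside each of them. Reversibility of the dual process gives a lower bound for every single interval, so no placement of the dates can help (Lemma~\ref{lem:return} and Proposition~\ref{prop:far}). Taking $1-p_1$ of order $1/N$ gives the result.

Several earlier works are close to ours. The pre-event problem is one with running utility from wealth, as in Bouchard and Pham \cite{BP04} and Blanchet-Scalliet et al.\ \cite{BEJM08}. Federico, Gassiat, and Gozzi \cite{FGG15} derive the semilinear dual equation and its control interpretation for such problems, and our dual bound refines the weak duality inequality used there. Backward recursion over a discrete random horizon appears in Dehm, Nguyen, and Stadje \cite{DNS20}. For a fixed utility function, path-independent payoffs are optimal (Cox and Leland \cite{CL00}), and Dybvig \cite{Dybvig88} measures the wealth wasted by path dependence; we measure the wealth wasted by its absence. Bernard et al.\ \cite{BMRV15} show that state-dependent preferences can make optimal payoffs path dependent. Wealth or utility losses of given strategies can be bounded numerically by duality (Haugh, Kogan, and Wang \cite{HKW06}; Bick, Kraft, and Munk \cite{BKM13}). Error estimates for splitting and related schemes \cite{BJ07,BNTT26,PR20} are upper bounds whose constants depend on the data. We know of no earlier lower bound for the present question. The idea of bounding an approximation error from below through the unobserved Brownian bridges goes back to Clark and Cameron \cite{CC80}.

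We proceed as follows. Section~\ref{sec:model} recalls the model, defines the price of linearization, and puts the problem in a normal form. Section~\ref{sec:dual} builds the dual payoff and measures its path dependence. Section~\ref{sec:main} proves the three bounds and notes what they leave open. Appendix~\ref{sec:construct} constructs the solution on which Section~\ref{sec:dual} relies.

\section{The Model}\label{sec:model}
Let $W$ be a standard Brownian motion on $(\Omega,\mathcal F,\P)$, with augmented filtration $\{\mathcal F_t\}_{t\ge0}$. The event occurs at a time $\theta$, which is independent of $W$ and exponential with rate $\lambda>0$. The interest rate is zero, and the stock satisfies $dS_t=S_t(\mu\,dt+\sigma\,dW_t)$ with $\mu,\sigma>0$. Given $0<p_2<p_1<1$, we set, for $i=1,2$,
\[
U_i(x):=\frac{x^{p_i}}{p_i},\qquad \gamma_i:=1-p_i,\qquad \beta:=\frac\mu\sigma,\qquad \kappa_i:=\frac{\beta^2p_i}{2\gamma_i},\qquad Z_t:=e^{-\beta W_t-\beta^2t/2}.
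\]
The investor observes the stock and the event. She applies $U_1$ to her wealth at time $T$ if $\theta>T$, and $U_2$ otherwise.

After the event, she holds the Merton ratio $\mu/(\gamma_2\sigma^2)$, and her value function is $f(t)U_2(x)$ with $f(t):=e^{\kappa_2(T-t)}$. Before the event, any strategy agrees with one that depends on $W$ only (see, e.g., \cite[Lemma 2.1]{DNS20}). We therefore let $\XX(x)$ be the set of processes
\[
dX_t=X_t\zeta_t(\mu\,dt+\sigma\,dW_t),\quad t\in[0,T],\qquad X_0=x>0,
\]
where $\zeta$ is $\{\mathcal F_t\}$-progressively measurable and $\int_0^T\zeta_t^2\,dt<\infty$ a.s. Thus $X_t$ is the wealth at time $t$ provided that the event has not occurred. By martingale representation, $X\in\XX(x)$ if and only if $ZX$ is a strictly positive local martingale starting at $x$. Integrating out $\theta$ gives the pre-event value
\begin{equation}\label{v}
v(x):=\sup_{X\in\XX(x)}J(X),\qquad J(X):=\E\bigg[\int_0^T\lambda e^{-\lambda t}f(t)U_2(X_t)\,dt+e^{-\lambda T}U_1(X_T)\bigg].
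\end{equation}
Note that
\begin{equation}\label{scale}
J(aX)\ge a^{p_2}J(X)>0\quad\forall a\ge1.
\end{equation}

\begin{remark}
Our $v(x)$ is $v(0,x,1)$ of \cite{HIPV26}. There $f$ is printed with the exponent $-\beta^2(T-t)/2$; substitution into the post-event HJB equation gives the exponent used above. The proofs below do not rely on the theorems of \cite{HIPV26}.
\end{remark}

\subsection{Piecewise Merton Strategies}
A {\it grid} with $N$ dates is a deterministic set $\TT=\{t_1,\dots,t_N\}$ with $0=:t_0<t_1<\dots<t_N=T$.

\begin{definition}\label{def:price}
Let $\XX_\TT(x)$ be the set of $X\in\XX(x)$ such that $X_T$ is a Borel function of $(S_{t_1},\dots,S_{t_N})$, and let $v_\TT(x):=\sup_{X\in\XX_\TT(x)}J(X)$. The {\it price of linearization} is
\[
\Pi_\TT(x):=\inf\{a\ge1: v_\TT(ax)\ge v(x)\},\qquad \Pi_N(x):=\inf\{\Pi_\TT(x):\TT\ \hbox{has at most $N$ dates}\}.
\]
\end{definition}

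An investor restricted to $\XX_\TT(x)$ still trades continuously and still reacts to the event at once. In $\Pi_N(x)$, the grid may depend on $x$ and on all parameters of the model.

To explain the name, call $\Phi:(0,\infty)\to(0,\infty)$ {\it regular} if it is $C^1$, strictly increasing, and strictly concave, $\Phi'(0+)=\infty$, and $\Phi(x)/(1+x^{p_1})$ is bounded. Write $\Phi^*(y):=\sup_{x>0}\{\Phi(x)-xy\}$. For regular $\Phi$ and $s<t$, let $V(x)$ be the value of Merton's problem of maximizing $\E[\Phi(X_t)]$ from $X_s=x$. By the complete-market theorem \cite[Theorem 2.0]{KS99}, $V$ is regular, and its conjugate and the optimal wealth are given by
\begin{equation}\label{Merton}
V^*(y)=\E\big[\Phi^*(yZ_t/Z_s)\big],\qquad X_t=(\Phi')^{-1}\big(V'(X_s)Z_t/Z_s\big).
\end{equation}
Here the growth bound on $\Phi$ makes the expectation finite for all $y>0$, and it passes to $V$. The first formula says that the dual problem is linear. We call $X$ a {\it piecewise Merton strategy} on $\TT$ if it solves such a problem on each $[t_{k-1},t_k]$, for a regular utility that may depend on $k$ and on $S_{t_1},\dots,S_{t_{k-1}}$. As $Z_t$ is a function of $(t,S_t)$, the second formula shows that these strategies belong to $\XX_\TT(x)$.

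A particular piecewise Merton strategy arises by rounding $\theta$ up to the next date. With $w_k:=e^{-\lambda t_{k-1}}-e^{-\lambda t_k}$, define
\[
J_\TT(X):=\E\bigg[\sum_{k=1}^Nw_kf(t_k)U_2(X_{t_k})+e^{-\lambda T}U_1(X_T)\bigg].
\]

\begin{lemma}\label{lem:recursion}
The maximum of $J_\TT$ over $\XX(x)$ is attained by a piecewise Merton strategy on $\TT$.
\end{lemma}

\begin{proof}
Put $V_N:=e^{-\lambda T}U_1$. For $k=N,\dots,1$, let $\Phi_k:=V_k+w_kf(t_k)U_2$, and let $V_{k-1}$ be the value function of Merton's problem on $[t_{k-1},t_k]$ with utility $\Phi_k$. By induction, all these functions are regular. Take $X\in\XX(x)$ and $\xi:=V_{k-1}'(X_{t_{k-1}})Z_{t_k}/Z_{t_{k-1}}$. The inequality $\Phi_k(X_{t_k})\le\Phi_k^*(\xi)+\xi X_{t_k}$, the supermartingale property of $ZX$, and \eqref{Merton} give
\[
\E[\Phi_k(X_{t_k})\mid\mathcal F_{t_{k-1}}]\le V_{k-1}(X_{t_{k-1}}).
\]
Iterating, $J_\TT(X)\le V_0(x)$. Equality holds for the concatenation of the optimizers in \eqref{Merton}.
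\end{proof}

\subsection{The Normalized Problem}
Let $M^i\in\XX(1)$ be the wealth process with constant proportion $\mu/(\gamma_i\sigma^2)$. Direct calculation gives $Z_t=e^{-\kappa_it}(M^i_t)^{-\gamma_i}$, whence
\begin{equation}\label{tilt}
\E[X_t^{p_i}]=e^{\kappa_it}\,\E\big[Z_tM^i_t\,(X_t/M^i_t)^{p_i}\big],\quad i=1,2.
\end{equation}
We take $M^2$ as num\'eraire and change the units of time and wealth. Define $d\tP:=Z_TM_T^2\,d\P$ and
\begin{equation}\label{units}
\alpha:=\frac{\beta}{\gamma_1}-\frac{\beta}{\gamma_2},\qquad H:=\alpha^2T,\qquad \nu:=\frac{\lambda}{\alpha^2},\qquad x_*:=\exp\Big(\frac{(\lambda+\kappa_2-\kappa_1)T}{p_1-p_2}\Big).
\end{equation}
For $t\in[0,H]$ and $s=t/\alpha^2$, set
\[
B_t:=\alpha\Big(W_s-\frac{\beta p_2}{\gamma_2}s\Big),\qquad L_t:=\frac{M_s^1}{M_s^2}=e^{B_t-t/2},\qquad \chi_t:=\frac{X_s}{x_*M_s^2}.
\]
By Girsanov's theorem, $B$ is a standard Brownian motion under $\tP$. As $X$ ranges over $\XX(x)$, $\chi$ ranges over the strictly positive $\tP$-local martingales in the filtration of $B$ that start at $z:=x/x_*$. We call such $\chi$ {\it admissible}; they are supermartingales. From now on we abbreviate
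\[
p:=p_2,\qquad \gamma:=\gamma_2,\qquad \eps:=\gamma_1.
\]
Since $e^{\kappa_2T}x_*^{p_2}=e^{(\kappa_1-\lambda)T}x_*^{p_1}$, \eqref{tilt} turns \eqref{v} into
\begin{equation}\label{I}
J(X)=e^{\kappa_2T}x_*^{p}\,I(\chi),\qquad I(\chi):=\tE\bigg[\int_0^H\nu e^{-\nu t}\frac{\chi_t^p}{p}\,dt+\frac{L_H^\eps\chi_H^{1-\eps}}{1-\eps}\bigg].
\end{equation}
H\"older's inequality gives $I(\chi)\le U_2(z)+U_1(z)$, so $v$ is finite. Moreover, $X\in\XX_\TT(x)$ if and only if $\chi_H$ is a function of the values of $B$ at the dates $\alpha^2t_1,\dots,\alpha^2t_N$. For fixed $\mu,\sigma,p_1,p_2$, every triple $(\nu,H,z)\in(0,\infty)^3$ arises from some $(\lambda,T,x)$.

\section{The Dual Problem}\label{sec:dual}
In this section we find a family of parameters for which every nearly optimal payoff is strongly path dependent. We assume throughout that
\begin{equation}\label{regime}
\nu=\eps\le\gamma/8,\qquad\hbox{and set}\quad \eta:=2\eps/\gamma\le1/4.
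\end{equation}
The letters $c$ and $C$ denote positive constants that depend only on $\gamma$ and may change from line to line. In particular, they do not depend on $\eps$ or $H$.

The first-order conditions for \eqref{I} ask for a martingale $\chi^*$ and a positive decreasing process $G$ such that $dG_t=-\nu e^{-\nu t}(\chi_t^*)^{-\gamma}dt$ and $G_H=(L_H/\chi_H^*)^\eps$. We will satisfy the first condition exactly, and the second one asymptotically as $H\to\infty$. This leaves room for a time-homogeneous construction, based on the equation
\begin{equation}\label{ODE}
u''+2bu'=\eta(1-m)u\ \ \hbox{on $\R$},\qquad\hbox{where}\quad m:=u^{-\gamma},\quad 2b:=2m-1+\eta(1-m).
\end{equation}

\begin{theorem}\label{thm:u}
There is a smooth solution $u:\R\to(1,\infty)$ to \eqref{ODE} with the following properties, where $\rho:=u'/u$.
\begin{itemize}
\item[(i)] $0<\rho<1$. Moreover, $(m,\rho)\to(1,0)$ as $y\to-\infty$, and $(m,\rho)\to(0,1)$ as $y\to\infty$.
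\item[(ii)] $e^{-y}u(y)$ decreases to $1$ as $y\to\infty$.
\item[(iii)] The point $y_0$ with $m(y_0)=1/4$ satisfies $|y_0|\le C$, and $\rho\ge1/25$ on $[y_0,\infty)$.
\end{itemize}
\end{theorem}

\begin{proof}
This is proved in Appendix~\ref{sec:construct}.
\end{proof}

Since $m'=-\gamma m\rho$, the function $b$ is Lipschitz and decreases from $1/2$ to $-(1-\eta)/2$. Also,
\begin{equation}\label{m}
\tfrac14e^{-(y-y_0)}\le m(y)\le\tfrac14e^{-\gamma(y-y_0)/25}\quad\hbox{and}\quad \tfrac{\gamma}{25}\,m(y)\le|m'(y)|\le m(y),\qquad\forall y\ge y_0.
\end{equation}

\subsection{A Quantitative Duality Bound}
Let $y_1:=y_0+5$. For each continuous path of $B$, let $Y$ be the unique solution to
\begin{equation}\label{Y}
Y_t=y_1+B_t+\int_0^tb(Y_s)\,ds=y_1+B_t-\frac{1-\eta}{2}\,t+\Big(1-\frac\eta2\Big)A_t,\qquad A_t:=\int_0^tm(Y_s)\,ds.
\end{equation}
Define $G_0$ by $(\frac1\eps-\frac1\gamma)\log G_0=-y_1$, and set
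\[
G_t:=G_0e^{-\eps A_t},\qquad \chi_t^*:=u(Y_t)\,(e^{\eps t}G_t)^{-1/\gamma},\qquad \Lambda_t:=L_tG_t^{-1/\eps}.
\]
We call $\Lambda_H$ the {\it dual payoff}. The numbers $G_0$ and $z_*:=\chi_0^*$ do not depend on $H$, and both lie in $[c,C]$ by Theorem~\ref{thm:u}(iii) and \eqref{m}. The definition of $m$, It\^o's formula, and \eqref{ODE} give
\begin{equation}\label{FOC}
G_t'=-\nu e^{-\nu t}(\chi_t^*)^{-\gamma},\qquad d\chi_t^*=\chi_t^*\rho(Y_t)\,dB_t.
\end{equation}
As $\rho$ is bounded, $\chi^*$ is an admissible square-integrable martingale. Taking logarithms and using \eqref{Y}, we also find
\begin{equation}\label{Lambda}
\Lambda_t=e^{Y_t}(e^{\eps t}G_t)^{-1/\gamma}=\frac{e^{Y_t}}{u(Y_t)}\,\chi_t^*\le\chi_t^*.
\end{equation}

\begin{lemma}\label{lem:dual}
For fixed $\eps$, there are numbers $\delta(H)$, tending to $0$ as $H\to\infty$, such that every admissible $\chi$ with $\chi_0=z$ satisfies
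\[
I(\chi)\le I(\chi^*)+G_0(z-z_*)-\eps\,\tE\Big[G_H\big(\sqrt{\chi_H}-\sqrt{\Lambda_H}\big)^2\Big]+\delta(H).
\]
\end{lemma}

\begin{proof}
The process $G_t\chi_t-\int_0^tG_s'\chi_s\,ds$ is a positive local martingale, hence a supermartingale. For $\chi=\chi^*$ it is a martingale, because $G\le G_0$. By concavity and \eqref{FOC},
\[
\tE\int_0^H\nu e^{-\nu t}\,\frac{\chi_t^p-(\chi_t^*)^p}{p}\,dt\le-\tE\int_0^HG_t'(\chi_t-\chi_t^*)\,dt\le G_0(z-z_*)-\tE\big[G_H(\chi_H-\chi_H^*)\big].
\]
Since $L_H^\eps=G_H\Lambda_H^\eps$, adding the terminal terms yields
\begin{equation}\label{gap}
I(\chi)-I(\chi^*)\le G_0(z-z_*)-\tE\big[G_H\psi(\chi_H,\Lambda_H)\big]+\tE\big[G_H\psi(\chi^*_H,\Lambda_H)\big],
\end{equation}
where
\[
\psi(x,l):=\frac{(1-\eps)x+\eps l-l^\eps x^{1-\eps}}{1-\eps}.
\]
The weighted arithmetic--geometric mean inequality gives $l^\eps x^{1-\eps}\le2\eps\sqrt{lx}+(1-2\eps)x$, so that
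\[
\psi(x,l)\ge\eps(\sqrt x-\sqrt l)^2.
\]
(This is the refined Young inequality of \cite{KM10}.) By homogeneity of $\psi$ and \eqref{Lambda}, the last term in \eqref{gap} is at most
\[
\delta(H):=G_0\,\tE\big[\chi_H^*\,\psi\big(1,e^{Y_H}/u(Y_H)\big)\big].
\]
Under the measure with density $\chi_H^*/z_*$, the process $Y$ is a diffusion with unit volatility and drift $b+\rho$. By Theorem~\ref{thm:u}(i), this drift has positive limits at both $-\infty$ and $+\infty$. The scale function is therefore unbounded below and bounded above, so the diffusion tends to $+\infty$ a.s.\ \cite[Proposition 5.5.22]{KS91}. By Theorem~\ref{thm:u}(ii), the function $y\mapsto\psi(1,e^y/u(y))$ is bounded and tends to $\psi(1,1)=0$ as $y\to\infty$. Hence $\delta(H)\to0$.
\end{proof}

\subsection{Path Dependence of the Dual Payoff}
The dual payoff is sensitive to the path of $B$ at times when $Y$ is near $y_1$. We need a lower bound on the probability of this at {\it each} time. A bound averaged over time would not suffice, because the grid could be concentrated on the times that contribute most.

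\begin{lemma}\label{lem:return}
For all $t\in[1,H]$, $\tP(|Y_t-y_1|\le1)\ge c\eps$.
\end{lemma}

\begin{proof}
The diffusion $Y$ is reversible with respect to the probability density $\pi$ determined by $\pi'=2b\pi$. As $\int2b\pi\,dy=0$ and $2b=1-(2-\eta)(1-m)$, we have $\int(1-m)\pi\,dy\ge1/2$. By \eqref{ODE},
\[
(\pi u')'=\eta(1-m)u\pi\ge\eta(1-m)\pi.
\]
On $[y_0,\infty)$ we have $2b\le-1/2+\eta\le-1/4$, so $\int_{y_1}^\infty\pi\,dy\le4\pi(y_1)$. Since $\pi u'\ge0$, it follows that
\[
\pi(y_1)u'(y_1)\ge\eta\int_{-\infty}^{y_1}(1-m)\pi\,dy\ge\eta\Big(\frac12-4\pi(y_1)\Big).
\]
As $u'(y_1)\le u(y_1)\le C$, we obtain $\pi(y_1)\ge c\eps$.

Let $D:=[y_1-1,y_1+1]$, and let $P_s$ be the semigroup of $Y$. By symmetry and Jensen's inequality,
\[
\int_D(P_s1_D)\,\pi\,dy=\int_\R(P_{s/2}1_D)^2\,\pi\,dy\ge\Big(\int_D\pi\,dy\Big)^2\quad\forall s\ge0.
\]
As $|\pi'/\pi|\le1$, we have $e^{-1}\le\pi/\pi(y_1)\le e$ on $D$. Therefore
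\begin{equation}\label{return}
\int_DP_s1_D\,dy\ge c\,\pi(y_1)\ge c\eps\quad\forall s\ge0.
\end{equation}
Finally, for Borel $g\ge0$, Girsanov's theorem and It\^o's formula give
\[
\tE[g(Y_1)]=\tE\bigg[g(y_1+B_1)\exp\bigg(\int_{y_1}^{y_1+B_1}b\,dy-\frac12\int_0^1(b^2+b')(y_1+B_s)\,ds\bigg)\bigg]\ge c\int_Dg\,dy,
\]
because $|b|\le1/2$ and $b'\le0$. Take $g=P_{t-1}1_D$, and use the Markov property and \eqref{return}.
\end{proof}

\begin{proposition}\label{prop:far}
There is $c_1>0$, depending only on $\gamma$, with the following property. Let $H\ge1+1/\eps$ and $1\le N\le1/(8\eps)$. If $\Psi$ is a Borel function of the values of $B$ at $N$ deterministic dates in $[0,H]$, then
\[
\tE\Big[G_H\big(\Psi-\sqrt{\Lambda_H}\big)^2\Big]\ge c_1.
\]
\end{proposition}

\begin{proof}
Write $R:=G_H(\Psi-\sqrt{\Lambda_H})^2$, regarded as a function of the path of $B$. Call an integer $k\in[1,1/\eps]$ {\it free} if $(k,k+1)$ contains none of the $N$ dates. There are at least $1/\eps-1-N\ge3/(4\eps)$ free integers. For a free $k$, let $E_k$ be the event that
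\begin{equation}\label{Ek}
|Y_k-y_1|\le1,\qquad \max_{t\in[k,k+1]}|B_t-B_k|\le1,\qquad B_t-B_{k+1}\ge\tfrac34(t-k-1)-1\ \ \forall t\in[k+1,H],
\end{equation}
and let
\[
F_k:=\big\{Y_k\le y_0+6\ \hbox{ and }\ Y_t\ge y_0+(t-k)/4\ \ \forall t\in[k,H]\big\}.
\]
Consider the tent function $h(t):=(\min\{t-k,\,k+1-t\})^+$. A hat will indicate that a quantity is evaluated on the path $B+h$ instead of $B$. Since $h$ vanishes at the $N$ dates and at $H$, we have $\widehat\Psi=\Psi$ and $\widehat L_H=L_H$.

{\bf Step 1:} Show that on $E_k$, both $B$ and $B+h$ belong to $F_k$, and $R+\widehat R\ge c\Lambda_H$.
Put $\Delta:=(1-\eta/2)(A-\widehat A)$. By \eqref{Y}, $\widehat Y-Y=h-\Delta$ and $\Delta=0$ on $[0,k]$. Moreover,
\[
\Delta_t'=a_t\,\big(h(t)-\Delta_t\big),\qquad\hbox{where}\quad a_t:=\Big(1-\frac\eta2\Big)\int_0^1\big|m'\big(Y_t+s(\widehat Y_t-Y_t)\big)\big|\,ds\ge0.
\]
Consequently,
\begin{equation}\label{Delta}
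\Delta_t=\int_k^ta_s\,h(s)\exp\Big(-\int_s^ta_r\,dr\Big)\,ds\in[0,1/2],\quad t\in[k,H],
\end{equation}
and $|\widehat Y-Y|\le1/2$.

On $E_k$, the bound $|b|\le1/2$ gives $|Y_t-y_1|\le5/2$ on $[k,k+1]$, and $Y_t\ge y_1-4+(t-k)/4$ on $[k,H]$. As $y_1=y_0+5$, both $Y_t$ and $\widehat Y_t$ are at least $y_0+(t-k)/4$ on $[k,H]$, and at most $y_0+8$ on $[k,k+1]$. Since also $\widehat Y_k=Y_k\le y_0+6$, both paths belong to $F_k$. By \eqref{m},
\[
a_t\ge c\ \ \hbox{on $[k,k+1]$},\qquad \max\{a_t,m(Y_t)\}\le e^{-\gamma(t-k)/100}\ \ \hbox{on $[k,H]$}.
\]
Thus $\int_k^Ha_t\,dt\le C$, and \eqref{Delta} yields $A_H-\widehat A_H\ge\Delta_H\ge c$. We also have $A_H\le k+C\le1/\eps+C$. It follows that
\[
\widehat\Lambda_H=e^{-(A_H-\widehat A_H)}\Lambda_H\le e^{-c}\Lambda_H\qquad\hbox{and}\qquad \widehat G_H\ge G_H\ge c.
\]
Because $\widehat\Psi=\Psi$, we conclude that on $E_k$,
\[
R+\widehat R\ge\tfrac12\,G_H\Big(\sqrt{\Lambda_H}-\sqrt{\widehat\Lambda_H}\Big)^2\ge c\Lambda_H.
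\]

{\bf Step 2:} Show that $\tE[R1_{F_k}]\ge c\eps$.
On $E_k$ we have $|\int h'\,dB|=|2B_{k+1/2}-B_k-B_{k+1}|\le3$. The Cameron--Martin formula and Step 1 give
\[
\tE[R1_{F_k}]=\tE\Big[\widehat R\,1_{\{B+h\in F_k\}}\,e^{-\int h'dB-1/2}\Big]\ge e^{-7/2}\,\tE[\widehat R1_{E_k}].
\]
Also $\tE[R1_{F_k}]\ge\tE[R1_{E_k}]$, as $E_k\subseteq F_k$. Adding the two bounds and using Step 1 again, we get $\tE[R1_{F_k}]\ge c\,\tE[\Lambda_H1_{E_k}]$.

Since $G$ decreases, $\Lambda_H\ge\Lambda_kL_H/L_k$. On $E_k$ we have $\Lambda_k\ge c$, by \eqref{Lambda}, $\eps k\le1$, and $G_k\le G_0\le C$. Under the measure with density $L_H/L_k$, the law of $B$ up to time $k$ is unchanged, and its later increments form an independent Brownian motion with drift $1$. Under this measure, the three conditions in \eqref{Ek} are independent. The second has a fixed positive probability. The third has probability at least $1-e^{-1/2}$, the probability that a Brownian motion with drift $1/4$ never reaches $-1$. By Lemma~\ref{lem:return},
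\[
\tE[\Lambda_H1_{E_k}]\ge c\,\tP(|Y_k-y_1|\le1)\ge c\eps.
\]

{\bf Step 3:} Sum over the free integers.
If a path belongs to $F_j\cap F_k$ with $j<k$, then $y_0+(k-j)/4\le Y_k\le y_0+6$, so $k-j\le24$. Each path thus belongs to at most $25$ of the sets $F_k$. Therefore
\[
25\,\tE[R]\ge\sum_{k\ \mathrm{free}}\tE[R1_{F_k}]\ge\frac{3}{4\eps}\cdot c\eps,
\]
which proves the claim.
\end{proof}

\section{The Main Result}\label{sec:main}
We now drop the assumption \eqref{regime}. The upper bound comes from placing a reserve $x/N$ in the cautious portfolio $M^2$.

\begin{lemma}\label{lem:upper}
For any $X\in\XX(x)$ and $N\in\N$, there exist a grid $\TT$ with at most $N$ dates and a piecewise Merton strategy $X'$ on $\TT$, with $X'_0=(1+1/N)x$, such that $J(X')\ge J(X)$.
\end{lemma}

\begin{proof}
We use the original time scale. For any wealth process $X$, define
\[
q_X(t):=\big(\tE[(X_t/M_t^2)^{p}]\big)^{1/p},\quad t\in[0,T].
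\]
By \eqref{tilt}, $\E[f(t)U_2(X_t)]=e^{\kappa_2T}U_2(q_X(t))$. Under $\tP$, the process $(X/M^2)^p$ is a continuous supermartingale, and it is bounded in $L^{1/p}$. Hence $q_X$ is nonincreasing and continuous. In particular, $J\ge J_\TT$ for every grid $\TT$.

Now fix $X\in\XX(x)$. As $q_X(0)=x$ and $q_X\ge0$, there is a grid $\TT$ with at most $N$ dates such that $q_X(t_{k-1})-q_X(t_k)\le x/N$ for all $k$. Let $\bar X:=X+(x/N)M^2$. Since $0<p<1$, the reverse Minkowski inequality gives
\[
q_{\bar X}(t_k)\ge q_X(t_k)+x/N\ge q_X(t)\quad\forall t\in[t_{k-1},t_k].
\]
Together with $\bar X_T\ge X_T$, this implies $J_\TT(\bar X)\ge J(X)$. Let $X'$ be the maximizer of $J_\TT$ over $\XX((1+1/N)x)$ from Lemma~\ref{lem:recursion}. Then $J(X')\ge J_\TT(X')\ge J_\TT(\bar X)\ge J(X)$.
\end{proof}

\begin{remark}\label{rem:quantile}
An explicit grid gives the same order. Let $N\ge2$ and choose $\TT$ so that $w_k=(1-e^{-\lambda T})/N$ for all $k$. For $X\in\XX(x)$, monotonicity of $q_X$ and telescoping give
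\[
J(X)-J_\TT(X)\le\frac{1-e^{-\lambda T}}{N}\,e^{\kappa_2T}U_2(x)\le\frac{J(xM^2)}{N}\le\frac{v(x)}N.
\]
By Lemma~\ref{lem:recursion}, $v_\TT(x)\ge(1-1/N)v(x)$. Hence $\Pi_\TT(x)\le(1-1/N)^{-1/p_2}$, by \eqref{scale}.
\end{remark}

The next result shows that the dates have to depend on the parameters.

\begin{proposition}\label{prop:two}
Fix $\mu,\sigma,T>0$, $p_2\in(0,1)$, and a grid $\TT$. For $\eps\in(0,\gamma)$, take $p_1=1-\eps$ and $\lambda=\alpha^2\sqrt\eps$, and let $x_*$ be as in \eqref{units}. Then $\liminf_{\eps\downarrow0}\Pi_\TT(x_*)\ge2$.
\end{proposition}

\begin{proof}
We work with \eqref{I}, where now $\nu=\sqrt\eps$. Let $\tau:=\alpha^2t_1$ be the first date in the new time scale. As $\eps\downarrow0$, both $\tau$ and $H$ are of order $\eps^{-2}$, so $\eps\tau\to\infty$ and $\nu\tau\to\infty$.

{\bf Step 1:} Bound the unrestricted value from below.
Let $s:=\eps^{-3/4}$, which is less than $H$ for small $\eps$. Take $\chi_t:=L_t/L_{t\wedge s}$; that is, hold $M^2$ until time $s$ and $M^1$ afterwards. Then $\chi_0=1$ and $\tE[L_H^\eps\chi_H^{1-\eps}]=\tE[L_s^\eps]\ge e^{-\eps s/2}$. Since $\nu s\to\infty$ and $\eps s\to0$,
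\begin{equation}\label{wait}
I(\chi)\ge\frac{1-e^{-\nu s}}{p}+e^{-\eps s/2}\longrightarrow\frac1p+1.
\end{equation}

{\bf Step 2:} Bound the restricted value from above.
Fix $z\in[1,2)$. Let $\chi$ be admissible, with $\chi_0=z$ and with $\chi_H$ a function of the values of $B$ on the grid. Below, $o(1)$ is uniform in such $\chi$. Put $E:=\{B_\tau\ge\tau/2\}$ and $\ell:=\tE[\chi_H1_E]\in[0,z]$. Under the measure with density $L_H$, $B$ has drift $1$, so $\tE[L_H1_{E^c}]\le e^{-\tau/8}$. H\"older's inequality on $E$ and on $E^c$ gives
\begin{equation}\label{terminal}
\frac{\tE[L_H^\eps\chi_H^{1-\eps}]}{1-\eps}\le\frac{\ell^{1-\eps}+z^{1-\eps}e^{-\eps\tau/8}}{1-\eps}\le\ell+o(1).
\end{equation}

For $t\in(0,\tau]$, let $D_t:=\{B_t<t/4\}$. Given the values of $B$ on the grid, $B_t$ is Gaussian with mean $tB_\tau/\tau$ and variance at most $t$. On $E$, the conditional probability of $D_t$ is thus at most $e^{-t/32}$. As $\chi_H$ is a function of the grid values, $\tE[\chi_H1_{D_t^c}]\ge\ell(1-e^{-t/32})$. The supermartingale property then yields
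\[
\tE[\chi_t1_{D_t}]\le z-\tE[\chi_t1_{D_t^c}]\le z-\tE[\chi_H1_{D_t^c}]\le z-\ell+ze^{-t/32}.
\]
On $D_t$ we use $\chi_t^p/p\le1/p-1+\chi_t$. On $D_t^c$ we use H\"older's inequality and $\tP(D_t^c)\le e^{-t/32}$. This gives
\[
\tE[\chi_t^p/p]\le\Big(\frac1p-1+z-\ell\Big)+ze^{-t/32}+\frac{z^p}{p}e^{-\gamma t/32},\quad t\in(0,\tau].
\]
The term in parentheses is nonnegative, and the other two terms have integral $O(\nu)$ against $\nu e^{-\nu t}dt$. Times $t>\tau$ contribute at most $e^{-\nu\tau}z^p/p$ to $I(\chi)$. Adding \eqref{terminal}, we obtain
\[
I(\chi)\le\frac1p-1+z+o(1).
\]
As $z<2$, comparison with \eqref{wait} shows that $v_\TT(zx_*)<v(x_*)$ for small $\eps$. Since $v_\TT$ is nondecreasing, $\Pi_\TT(x_*)\ge z$ for such $\eps$.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $\mu,\sigma>0$ and $p_2\in(0,1)$. Let $p_1$ range over $(p_2,1)$, and $\lambda,T,x$ over $(0,\infty)$.
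\begin{itemize}
\item[(i)] For all $p_1,\lambda,T,x$ and all $N\in\N$, we have $\Pi_N(x)\le1+1/N$. This remains true if only piecewise Merton strategies are allowed.
\item[(ii)] For every $T$ and every fixed grid $\TT$,
\[
\sup_{p_1,\lambda,x}\Pi_\TT(x)=2.
\]
In particular, the bound in (i) is sharp for $N=1$.
\item[(iii)] There exists $c>0$, depending only on $p_2$, such that
\[
1+\frac cN\le\sup_{p_1,\lambda,T,x}\Pi_N(x)\le1+\frac1N\qquad\forall N\in\N.
\]
The lower bound holds with $p_1=1-\gamma_2/(8N)$ and $\lambda=\alpha^2\gamma_1$, for every sufficiently large $T$ and a suitable $x$ depending on $T$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $a>1$. By \eqref{scale}, multiplying a nearly optimal element of $\XX(x)$ by $a$ gives some $X\in\XX(ax)$ with $J(X)\ge v(x)$. By Lemma~\ref{lem:upper}, a piecewise Merton strategy with at most $N$ dates and initial wealth $a(1+1/N)x$ does at least as well. Let $a\downarrow1$.

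(ii) Since $\XX_{\{T\}}(x)\subseteq\XX_\TT(x)$, part (i) gives $\Pi_\TT(x)\le\Pi_1(x)\le2$. Proposition~\ref{prop:two} gives the reverse bound for the supremum.

(iii) Only the lower bound remains. For the stated $p_1$ and $\lambda$, we have $\nu=\eps=\gamma/(8N)$. Thus \eqref{regime} holds and $N\le1/(8\eps)$. Let $c_1$ be as in Proposition~\ref{prop:far}. Take $T$ so large that $H\ge1+1/\eps$ and $\delta(H)\le c_1\eps/4$, and set $x:=z_*x_*$.

Let $\TT$ be any grid with at most $N$ dates, and put
\[
a:=1+\frac{c_1\eps}{2G_0z_*}.
\]
Any $X\in\XX_\TT(ax)$ corresponds to an admissible $\chi$ with $\chi_0=az_*$, and Proposition~\ref{prop:far} applies to $\Psi=\sqrt{\chi_H}$. By Lemma~\ref{lem:dual},
\[
I(\chi)\le I(\chi^*)+\frac{c_1\eps}{2}-c_1\eps+\frac{c_1\eps}{4}=I(\chi^*)-\frac{c_1\eps}{4}.
\]
As $\chi^*$ corresponds to an element of $\XX(x)$, it follows that $v_\TT(ax)<v(x)$. Hence $\Pi_\TT(x)\ge a$ for every such grid, and so $\Pi_N(x)\ge a$. Finally, $G_0z_*\le C$ and $\eps=\gamma/(8N)$ give $a\ge1+c/N$.
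\end{proof}

\begin{remark}
For $N\ge2$, the theorem determines the order of the worst-case loss but not the best constant. It concerns the worst case only, and does not exclude faster convergence in $N$ for fixed parameters. The lower bounds are for deterministic dates. They do not cover restarts at stopping times, or general feedback rules under which $X_T$ depends on the whole path of the stock.
\end{remark}

\appendix
\section{Construction of a Solution to \eqref{ODE}}\label{sec:construct}
Here we prove Theorem~\ref{thm:u}, by the classical phase-plane method for travelling waves. In the variables $m=u^{-\gamma}$ and $\rho=u'/u$, equation \eqref{ODE} is equivalent to the autonomous system
\begin{equation}\label{system}
m'=-\gamma m\rho,\qquad \rho'=\rho(1-\rho-2m)+\eta(1-m)(1-\rho).
\end{equation}

\subsection{An orbit in the unit square}
\begin{lemma}\label{lem:orbit}
There is a solution $(m,\rho):\R\to(0,1)^2$ to \eqref{system} such that $(m,\rho)\to(1,0)$ as $y\to-\infty$, and $m$ decreases to $0$ as $y\to\infty$.
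\end{lemma}

\begin{proof}
In the coordinates $(1-m,\rho)$, the linearization at the equilibrium $(m,\rho)=(1,0)$ has the matrix
\[
\begin{pmatrix}0&\gamma\\ \eta&-1\end{pmatrix}.
\]
Its determinant is negative, so the equilibrium is a saddle. The positive eigenvalue $s$ has the eigenvector $(\gamma,s)$, whose entries are positive. By the unstable manifold theorem, some solution tends to $(1,0)$ as $y\to-\infty$ and lies in $(0,1)^2$ for all sufficiently negative $y$.

While this solution is in the square, $m$ decreases and stays positive. For $m\in(0,1)$, we have $\rho'=\eta(1-m)>0$ at $\rho=0$, and $\rho'=-2m<0$ at $\rho=1$. The solution therefore never leaves the square, and it exists on all of $\R$.

Let $m_\infty\in[0,1)$ be the limit of $m$ at $+\infty$. If $m_\infty>0$, the first equation in \eqref{system} shows that $\rho$ is integrable near $+\infty$. As $\rho'$ is bounded, this forces $\rho\to0$. But then $\rho'\to\eta(1-m_\infty)>0$, a contradiction.
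\end{proof}

\subsection{Proof of Theorem~\ref{thm:u}}
Take the solution from Lemma~\ref{lem:orbit} and set $u:=m^{-1/\gamma}$. Define $\bar y<y_0$ by $m(\bar y)=1/3$ and $m(y_0)=1/4$. At any $y\ge\bar y$ with $\rho(y)\le1/6$, \eqref{system} gives
\[
\rho'\ge\frac\rho6\ge-\frac16(\log m)'>0.
\]
In particular, $\rho$ cannot cross the level $1/6$ downwards on $[\bar y,\infty)$. So for $y\ge y_0$, either $\rho(y)\ge1/6$, or $\rho<1/6$ on all of $[\bar y,y]$. In the second case, integration yields
\[
\rho(y)\ge\frac16\log\frac{m(\bar y)}{m(y)}\ge\frac16\log\frac43>\frac1{25}.
\]
Thus $\rho\ge1/25$ on $[y_0,\infty)$, and consequently $m(y)\le\frac14e^{-\gamma(y-y_0)/25}$ there.

Next, \eqref{system} gives $(1-\rho)'\le-(1-\rho)/25+2m$ on $[y_0,\infty)$. Integrating,
\begin{equation}\label{tail}
\int_{y_0}^\infty(1-\rho)\,dy\le25\Big(1+2\int_{y_0}^\infty m\,dy\Big)\le25\Big(1+\frac{25}{2\gamma}\Big).
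\end{equation}
As $\rho'$ is bounded, $\rho\to1$ at $+\infty$. This completes the proof of (i).

The function $\log u(y)-y$ has derivative $\rho-1<0$, and by \eqref{tail} it has a finite limit at $+\infty$. Since \eqref{system} is autonomous, we may translate the solution, and $y_0$ with it, so that this limit is $0$. Then (ii) holds, and
\[
y_0=\log u(y_0)-\int_{y_0}^\infty(1-\rho)\,dy=\frac{\log4}{\gamma}-\int_{y_0}^\infty(1-\rho)\,dy.
\]
By \eqref{tail}, $|y_0|$ is bounded by a constant depending only on $\gamma$. This completes the proof of (iii). \qed

\end{document}
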